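# Multi-Cell Spatial Continuum Channels: In a Large Uplink with Random Phases, Inter-Cell Interference Costs One Real Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the spatial continuum multiple access and broadcast channels from one cell to a network of interfering cells. The scenario is a square grid of $L\times L$ non-cooperating base stations, each with $N$ antennas, serving single-antenna users. The gains are static, known everywhere, and within constant factors of a power law of exponent $\alpha>2$.

Suppose that the link phases are independent and uniform, and that the number of users per cell tends to infinity. For $L\ge(1+\gamma)^2$, the uplink uniform capacity per cell at signal-to-noise ratio $\gamma$ is shown to be $(N-\frac12)\log(1+\gamma)$, up to an additive constant independent of $\gamma$ and $L$. The interference of the whole network thus costs one of the $2N$ real dimensions of a receiver. The converse holds for all codes, all phases and any number of users. The same rate is achievable in the downlink, where a matching converse is left open.

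If instead $N=1$ and all phases are zero, the capacity per cell of networks of this size is bounded independently of $\gamma$ and of the number of users. This is proved for the uplink, and for the downlink under pure path loss.

**Key-words:** cellular networks, spatial continuum channels, interference alignment, uniform capacity, Fisher information

## 1 Introduction

A spatial continuum channel links a base station (BS) to a density of users, each of which requests a vanishing share of the traffic. Gorce, Poor and Kelif [1] introduced its broadcast form (SCBC) and its multiple access form (SCMAC). They computed the uniform capacity of one isolated Gaussian cell, and named the multi-cell and multi-antenna cases as further work. The underlying question is how much a dense cell can carry when many other cells surround it.

Earlier work suggests conflicting answers. In [2] and [3], the other cells are treated as noise, and rates saturate as the power grows. But these are the rates of particular schemes. In [4], saturation is derived even for cooperating cells, but it is caused by channel uncertainty. In [5] and [6], interference alignment approaches the interference-free pre-log as the number of users per cell grows. However, the number of cells is held fixed while the power tends to infinity. In [7] and [8], each link of a large network obtains about half of its interference-free capacity. This needs time-varying phases, and the converse in [8] is for one user per receiver.

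This paper treats static gains, many cells and arbitrarily many users per cell. The cells form a square grid, and the gains follow a power law up to constant factors. The upper bounds require a network side $L\ge(1+\gamma)^2$. The results are as follows.

- With independent uniform phases and a continuum of users, every cell can operate $2N-1$ copies of the isolated real channel of [1], in either direction (Theorems 3.1 and 4.1).
- In the uplink, no code improves on this by more than a constant, whatever the number of users. The uniform capacity is therefore $(N-\frac12)\log(1+\gamma)+O(1)$ (Theorems 3.2 and 3.3). Such a network is neither interference-limited nor asymptotically interference-free.
- With one antenna and zero phases, the capacity per cell is bounded uniformly in the power and in the number of users. This holds in the uplink (Theorem 3.2) and, under pure path loss, in the downlink (Theorem 4.2).

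The scheme builds on real signalling over complex channels [9], alignment by user selection [10], [11], and the matching of channel states in [7]. Here users are matched across cells so that all of them are served equally. The converses use the principle that a sum of many small independent vectors saturates a subspace, which is central in Hochman's work [12] and its higher-dimensional sequel. A version uniform in the blocklength is needed, and it is proved below. Lemma 3.2 is in the spirit of the entropy inequalities for sums of dilates used in [13].

## 2 Model and notations

The BSs are the points $a\in\{1,\dots,L\}^2$, and BS $a$ serves the cell $\Omega_a=a+[-\frac12,\frac12]^2$. Fix $\alpha>2$ and $A\ge1$, and put
$$\Delta_{ab}=1+\|a-b\|_\infty,\qquad \ell_{ab}=\Delta_{ab}^{-\alpha}.$$
Logarithms are natural. The letter $C$ denotes constants that depend only on $\alpha$ and $A$.

**Definition 2.1 (Network).** Each cell has $K$ users. The gain vector between a user $u$, located at $x_u$, and the $N$ antennas of BS $b$ is
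$$h_b(u)=g_b(x_u)\,\big(e^{\mathrm i\theta_{b,1}(u)},\dots,e^{\mathrm i\theta_{b,N}(u)}\big).$$
The amplitudes $g_b>0$ are measurable and satisfy
$$A^{-2}\ell_{ab}\le g_b(x)^2\le\ell_{ab}\qquad(x\in\Omega_a).\tag{1}$$
The gains are constant in time and known to all nodes. Each cell has total power $1$. Each receive antenna has independent circular Gaussian noise of variance $1/\gamma$.

The users have independent uniform messages. Codes may be designed jointly, but messages and received signals are not shared between cells, and there is no feedback.

**Definition 2.2 (Capacities).** In either direction, $\mathcal C_\Sigma^{(K)}$ is the supremum of the achievable sum-rates, divided by $L^2$. The quantity $\mathcal C_0^{(K)}\le\mathcal C_\Sigma^{(K)}$ is the supremum of the $R$ such that every user can have rate $R/K$.

In the *random-phase continuum*, the users of cell $a$ are the first $K$ terms of an i.i.d. sequence of positions with law $\pi_a$ on $\Omega_a$. All phases are uniform, mutually independent, and independent of the positions. The *uniform capacity* is $\mathcal C_0=\liminf_{K\to\infty}\mathcal C_0^{(K)}$.

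**Definition 2.3 (Isolated real cell).** For a finite measurable partition $(E_m)$ of $\Omega_a$, consider the real Gaussian broadcast channel with power $1$, noise variance $1/\gamma'$, and one receiver of gain $\inf_{E_m}g_a$ for each $m$. Let $\mathcal C_a^{\rm iso}(\gamma')$ be the supremum of the $R$ such that, for some partition, the rates $\pi_a(E_m)R$ are achievable.

- Note 1: This is the uniform capacity of [1], summed over the cell. By [14], it is unchanged if the broadcast channel is replaced by the multiple access channel with the same gains and total power.
- Note 2: The trivial partition gives $\mathcal C_a^{\rm iso}(\gamma')\ge\frac12\log(1+\gamma'/A^2)$.

The converses use a nested sequence of partitions of the network.

**Definition 2.4 (Sequence of blocks).** Let $\kappa=1/(2\alpha)<1/4$, $\eta=\kappa/8$ and $\vartheta=\eta/\alpha$. Let $r_0$ be a power of two, sufficiently large in terms of $\alpha$ and $A$. Let $r_{j+1}$ be the least power of two that is at least $r_j^{1+\vartheta}$. Put
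$$\omega_j=r_j^{1-\alpha},\qquad Q_j=\omega_j/\omega_{j+1},\qquad\text{so that}\quad 2\le Q_j\le r_j^\eta.$$
Let $j^*$ be the least index with $r_{j^*}^{1-\eta}\ge2\gamma$. Place $\lfloor L/r_{j^*}\rfloor^2$ disjoint squares of side $r_{j^*}$ in the network. These are the blocks of level $j^*$. Each block of level $j+1$ is split into squares of side $r_j$, which are the blocks of level $j$.

- Note 3: For every $c>0$, the sum $\sum_jr_j^{-c}$ is finite and tends to $0$ as $r_0\to\infty$.
- Note 4: We have $r_{j^*}\le C(1+\gamma)^{3/2}$, and a fraction at most $2r_{j^*}/L$ of the cells lies in no block. With one antenna, a cell conveys at most $\log(1+\gamma)$ nats per channel use even without interference. If $L\ge(1+\gamma)^2$, the uncovered cells therefore contribute at most $C$ to the average per cell.

For a code of length $n$, identify $\mathbb C^n$ with $\mathbb R^d$, where $d=2n$. The noise covariance is then $\sigma^2I$, with $\sigma^2=1/(2\gamma)$. Differential entropy is written $\mathsf H$. The symbol $G_\Theta$ denotes a centred Gaussian vector of covariance $\Theta$, independent of everything else. All random vectors have finite second moments. For $\Theta\succ0$, put
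$$\mathcal I(X,\Theta)=I(X;X+G_\Theta),\qquad M(X,\Theta)=\mathbb E\,\mathrm{Cov}(X\mid X+G_\Theta).$$
Then $M(X,\Theta)\preceq\Theta$ and $M(X,\Theta)\preceq\mathrm{Cov}X$.

Let $Y=W+G_\Sigma$, and let $T$ be side information independent of $G_\Sigma$. The conditional Fisher information matrix is
$$\mathbf J(Y|T)=\Sigma^{-1}\,\mathrm{Cov}\big(\mathbb E[G_\Sigma\mid Y,T]\big)\,\Sigma^{-1}\preceq\Sigma^{-1}.$$

**Property 2.1 (Standard inequalities).**

(a) $\mathcal I(X,\Theta)$ decreases in $\Theta$ and is at most $\frac12\mathrm{tr}(\Theta^{-1}\mathrm{Cov}X)$. Adding an independent vector to $X$ does not decrease it.

(b) For any joint law, $\mathcal I(\sum X_i,\sum\Theta_i)\le\sum\mathcal I(X_i,\Theta_i)$. Also, $\mathcal I\big(X,(\sum\Theta_i^{-1})^{-1}\big)\le\sum\mathcal I(X,\Theta_i)$.

(c) $\mathcal I(X,\Theta')\le\mathcal I(X,\Theta)+\frac12\mathrm{tr}\big(\Theta'^{-1}M(X,\Theta)\big)$.

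(d) For $F\succeq0$,
$$\mathsf H(W+G_{\Sigma+F})-\mathsf H(W+G_\Sigma)\le\tfrac12\log\det(\Sigma+F)-\tfrac12\log\det\Sigma,$$
and the right side decreases in $\Sigma$.

(e) For $Y$ and $T$ as above, $\mathsf H(Y+G_F|T)-\mathsf H(Y|T)\le\frac12\mathrm{tr}\big(\mathbf J(Y|T)F\big)$.

*Proof.* Part (a) follows from data processing, the Gaussian maximum entropy bound, and $\mathcal I(X,\Theta)=\mathsf H(X+G_\Theta)-\mathsf H(G_\Theta)$. In (b), the observation on the left is a linear function of observations with independent noises $G_{\Theta_i}$. For (c), reveal $X+G_\Theta$ and apply (a) conditionally. The left side of (d) is $I(G_F;W+G_\Sigma+G_F)$, and the right side is $\mathcal I(G_F,\Sigma)$. For (e), de Bruijn's identity gives
$$\frac{\partial}{\partial t}\mathsf H(Y+G_{tF}|T)=\tfrac12\mathrm{tr}\big(\mathbf J(Y+G_{tF}|T)F\big),$$
and the Fisher matrix decreases when independent noise is added (see [15]). ∎

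## 3 Multi-cell SCMAC: definition and properties

**Definition 3.1 (Multi-cell SCMAC).** User $u$ sends $X_u\in\mathbb C^n$, subject to $\sum_{u\in a}\mathbb E|X_u|^2\le n$ in each cell $a$. BS $b$ decodes the messages of its own users from
$$Y_b=\sum_uh_b(u)X_u+Z_b,$$
where the sum runs over all users of the network.

### 3.1 Transmission technique

**Theorem 3.1 (Achievability: each cell recovers $2N-1$ isolated real cells).** In the random-phase continuum, for all $L$ and $\gamma$, the uplink satisfies almost surely
$$\mathcal C_0\ \ge\ (2N-1)\min_a\mathcal C_a^{\rm iso}\Big(\frac{2N\gamma}{2N-1}\Big)\ \ge\ \Big(N-\frac12\Big)\log\Big(1+\frac\gamma{A^2}\Big).\tag{2}$$

*Proof.* Equip $\mathbb C^N$ with the real inner product $\langle v,w\rangle=\mathrm{Re}\,v^*w$. The $N$ discrete Fourier vectors and their multiples by $\mathrm i$ form an orthogonal basis $w_0,\dots,w_{2N-1}$. Their entries have modulus one, and we take $w_0=(1,\dots,1)$.

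Let $D$ be a multiple of $4N$. Round each phase factor of $h_b(u)$ to the nearest $D$-th root of unity, and call the resulting vector $q_b(u)$. A *pattern* $\phi=(\phi_b)$ assigns one such vector to each BS. There are $P=D^{NL^2}$ patterns. For $1\le s\le2N-1$, a user $u$ of cell $a$ has *type* $(\phi,s)$ if
$$q_b(u)=\phi_b\quad(b\ne a),\qquad q_a(u)=\phi_a\odot w_s,$$
where $\odot$ is the entrywise product. For each $s$, every user has type $(\phi,s)$ for exactly one $\phi$. This $\phi$ is uniform and independent of the user's position.

Fix $R$ below the minimum in (2). In each cell, choose a partition $(E_m)$ that supports a rate larger than $R$, and ignore its sets of zero mass. Give each pattern a fraction $1/P$ of the time. During pattern $\phi$, activate one user of type $(\phi,s)$ in each set $E_m$, for each cell and each $s$. Active users send real signals.

BS $b$ computes the $2N-1$ real outputs $\langle\phi_b\odot w_s,Y_b\rangle/\sqrt N$. Each has noise variance $1/(2\gamma)$. By orthogonality, the coefficient of an active user $u$ in output $(b,s)$ is
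$$\sqrt N\,g_b(x_u)\big(\mathbb 1\{u\text{ is active in cell }b\text{ on stream }s\}+\varepsilon\big),\qquad|\varepsilon|\le\pi/D.\tag{3}$$

Give each stream the power $1/(2N-1)$. Let each user scale down its signal to match the worst gain of its set. Use independent Gaussian codebooks, and treat the leakage in (3) as noise. As $D\to\infty$, each stream tends to the multiple access channel of Note 1 with $\gamma'=2N\gamma/(2N-1)$, uniformly over the choice of active users. So for a fixed large $D$, the active user of $E_m$ obtains the rate $\pi_a(E_m)R$.

Within each pattern, share time equally among all choices of active users. By the strong law of large numbers, $E_m$ contains $(1+o(1))K\pi_a(E_m)/P$ users of each type. Every user therefore obtains $(1+o(1))R/K$ on each of the $2N-1$ streams. This proves the first inequality. The second follows from Note 2. ∎

### 3.2 Saturation by distant cells

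Together with Property 2.1(e), the next lemma shows that Gaussian noise adds little entropy in the directions occupied by many weak interferers. Nothing is assumed about their laws.

**Lemma 3.1 (Saturation).** Let $W_0$ and finitely many pairs $(X_b,T_b)$, $b\in\mathcal G$, be independent. Let $\Theta\succ0$, $\omega>0$ and $0<\tau_b\le1$. Put $T=(T_b)$ and
$$Y=W_0+\sum_{b\in\mathcal G}\sqrt{\omega\tau_b}\,X_b+G_{\omega\Theta},\qquad M_b=\mathbb E\,\mathrm{Cov}(X_b\mid T_b,X_b+G_\Theta).$$
Then
$$\omega\sum_{b\in\mathcal G}\mathrm{tr}\big(\mathbf J(Y|T)M_b\big)\le d\sum_{b\in\mathcal G}\sqrt{\tau_b}+d\Big(\sum_{b\in\mathcal G}\frac1{\tau_b}\Big)^{1/2}.$$

*Proof.* Replacing $Y$ by $(\omega\Theta)^{-1/2}Y$ and $X_b$ by $\Theta^{-1/2}X_b$ reduces the claim to $\omega=1$ and $\Theta=I$. Write $Z$ for the noise in $Y$, and put $\psi=\mathbb E[Z|Y,T]$. Then $\mathbb E\,\psi Z^{\mathsf T}=\mathbf J$ and $\mathbb E|\psi|^2\le d$.

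With fresh independent standard Gaussian vectors $Z_b'$, define
$$Z_b=\sqrt{\tau_b}\,Z+\sqrt{1-\tau_b}\,Z_b',\qquad e_b=Z_b-\mathbb E[Z_b\mid T_b,X_b+Z_b].$$
The vector $-e_b$ is the error in estimating $X_b$ from $(T_b,X_b+Z_b)$. Hence
$$\mathbb E\,e_bZ_b^{\mathsf T}=\mathbb E\,e_be_b^{\mathsf T}=M_b\preceq I.$$

The vector $Z-\sqrt{\tau_b}Z_b$ is independent of $Z_b$. So $(Y,T)$ is a function of $(T_b,X_b+Z_b)$ and of variables independent of $(X_b,T_b,Z_b)$. It follows that
$$\mathbb E\langle\psi,e_b\rangle=0.\tag{4}$$

Expand $\mathbb E[e_b|Z_b]$ in Hermite polynomials. Its constant term is zero, its linear term is $M_bZ_b$, and its second moment is at most $d$. Conditioning this expansion on $Z$ gives $\mathbb E[e_b|Z]$, and multiplies the term of degree $m$ by $\tau_b^{m/2}$. Thus
$$e_b=\sqrt{\tau_b}\,M_bZ+\rho_b+\big(e_b-\mathbb E[e_b|Z]\big),\qquad\mathbb E|\rho_b|^2\le\tau_b^2d.$$

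Given $Z$, the $e_b$ are independent. The vectors $e_b-\mathbb E[e_b|Z]$ are therefore orthogonal in $L^2$, and each has second moment at most $d$. Divide the last decomposition by $\sqrt{\tau_b}$, sum over $b$, and take the inner product with $\psi$. The claim follows from (4) and the Cauchy–Schwarz inequality. ∎

Let $\mathcal B$ be a block of side $r$, let $a\in\mathcal B$, and put $\omega=r^{1-\alpha}$. Call $b\in\mathcal B$ *distant* from $a$ if $\Delta_{ab}\ge r^{1-\kappa}$. A distant cell satisfies
$$r^{-1}\le\ell_{ab}/\omega\le r^{-1/2}.\tag{5}$$
The set $\mathcal N_a$ of the remaining cells of $\mathcal B$ contains $a$ and has at most $4r^{2-2\kappa}$ elements.

Apply Lemma 3.1 to any set $\mathcal G$ of distant cells, with $A^{-2}\ell_{ab}\le\omega\tau_b\le\ell_{ab}$. Its right side is at most $d(r^{7/4}+Ar^{3/2})$. For $b\in\mathcal N_a$, take any matrix $0\preceq M_b\preceq\Theta$. Since $\mathbf J\preceq(\omega\Theta)^{-1}$, we have $\omega\,\mathrm{tr}(\mathbf JM_b)\le d$. Consequently,
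$$\frac\omega{r^2}\sum_{b\in\mathcal G\cup\mathcal N_a}\mathrm{tr}\big(\mathbf J(Y|T)M_b\big)\le6Ad\,r^{-\kappa}.\tag{6}$$

### 3.3 Converse

Fix a code, and consider only the first antenna of each BS. A cell with many users presents a different linear combination of their codewords to each BS. To control all of these combinations at once, define
$$S_b(c)=\sum_{u\in b}c_uX_u,\qquad\Phi_b(\Theta)=\sup_{c_u\in\mathbb C,\ |c_u|\le1}\mathcal I(S_b(c),\Theta).$$
The inputs are independent, so $\mathrm{tr}\,\mathrm{Cov}\,S_b(c)\le n$ for all such $c$.

By (1), cell $b$ contributes $\sqrt{\ell_{ab}}\,S_{ab}$ to BS $a$, where $S_{ab}=S_b(c)$ for coefficients with $1/A\le|c_u|\le1$. The interference at BS $a$ is $W_a=\sum_{b\ne a}\sqrt{\ell_{ab}}\,S_{ab}$.

If $M$ is the covariance of a vector $X$, write $M^\circ$ for the covariance of $\mathrm iX$. Call $M$ *circular* if $M=M^\circ$. Sums and inverses of circular matrices are circular, and so is $M+M^\circ$.

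**Lemma 3.2 (One combination controls all of them).** For all $a,b$ and all circular $\Theta\succ0$,
$$\Phi_b(\Theta)\le32A^2\,\mathcal I(S_{ab},\Theta)+\Phi_b(2\Theta).$$

*Proof.* Write $S_{ab}=S_b(c^0)$, let $|c_u|\le1$, and put $\delta=1/(8A)$. Round the real and imaginary parts of $c_u/(\delta c_u^0)$ toward zero. This gives a Gaussian integer $z_u$ whose two parts are at most $8A^2$ in absolute value, and
$$S_b(c)=\delta\sum_uz_uc_u^0X_u+\sqrt2\,\delta\,S_b(c'),\qquad|c_u'|\le1.$$

Decompose the first sum according to the level sets of $\pm\mathrm{Re}\,z_u$ and $\pm\mathrm{Im}\,z_u$. This gives at most $32A^2$ terms of the form $\iota\,\delta\sum_{u\in U}c_u^0X_u$, where $\iota\in\{\pm1,\pm\mathrm i\}$ and $U$ is a set of users.

Observe each term in noise of covariance $\delta^2\Theta$. By circularity and Property 2.1(a), its information is at most $\mathcal I(S_{ab},\Theta)$. Observe the remainder in noise of covariance $4\delta^2\Theta$. Its information is at most $\Phi_b(2\Theta)$. These covariances add up to at most $\Theta$, so Property 2.1(b) gives the claim. ∎

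The converse adds artificial noise at each BS, one scale at a time. Noise in the directions of the distant interference is almost free. Making it circular costs only half of the usual log-determinant. This is recorded by the function
$$\Psi_a(\Sigma)=\mathsf H(W_a+G_\Sigma)-\tfrac14\log\det\Sigma.$$

**Lemma 3.3 (One scale).** Let $\mathcal B$ be a block of side $r$, and put $\omega=r^{1-\alpha}$. Let $\Lambda\ge1$, $Q\ge2$, and let $k\ge1$ be an integer. Suppose that $\Theta\succ0$ and $\Sigma_a\succeq\omega\Theta$, $a\in\mathcal B$, are circular. Then there are circular matrices $\Theta'\succ0$ and $\Sigma_a'$, with $\Sigma_a'\succeq\Sigma_a$ and $\Sigma_a'\succeq Q\omega\Theta'$, such that
$$\operatorname{avg}_b\Phi_b(\Theta')\le33A^2k\lceil\log_2Q\rceil\Big(\operatorname{avg}_b\Phi_b(\Theta)+\frac{Qd}\Lambda\Big),\tag{7}$$
$$\operatorname{avg}_a\big[\Psi_a(\Sigma_a')-\Psi_a(\Sigma_a)\big]\le d\Big(3A\Lambda r^{-\kappa}+\frac{\log(6k\Lambda)}{2k}\Big),\tag{8}$$
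$$\mathrm{tr}\,\Sigma_a'\le(1+1/k)(\mathrm{tr}\,\Sigma_a+\omega\Lambda d).\tag{9}$$
The averages are over $\mathcal B$.

*Proof.* For $a\in\mathcal B$, define
$$M_a=\operatorname{avg}_bM(S_{ab},\Theta),\qquad\Theta_a=\Theta+\Lambda(M_a+M_a^\circ).$$
Then $\Theta\preceq\Theta_a\preceq(1+2\Lambda)\Theta$ and $\mathrm{tr}(M_a+M_a^\circ)\le d$. For cells $a_1,\dots,a_k\in\mathcal B$, to be chosen below, set
$$B=\Big(\sum_{i=1}^k\Theta_{a_i}^{-1}\Big)^{-1},\qquad\Theta'=B/Q,\qquad\Sigma_a'=\Sigma_a+\omega\Lambda(M_a+M_a^\circ)+\omega B.$$
The circularity and order conditions hold. The matrix harmonic–arithmetic mean inequality gives $B\preceq k^{-2}\sum_i\Theta_{a_i}$, which implies (9).

*Proof of (7).* Let $l=\lceil\log_2Q\rceil$, so that $2^l\Theta_a/Q\succeq\Theta$. Iterate Lemma 3.2 $l$ times, and then use Property 2.1(c):
$$\Phi_b(\Theta_a/Q)\le32A^2l\Big[\Phi_b(\Theta)+\frac Q2\mathrm{tr}\big(\Theta_a^{-1}M(S_{ab},\Theta)\big)\Big]+\Phi_b(\Theta).$$
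The average of the trace over $b$ is $\mathrm{tr}(\Theta_a^{-1}M_a)\le d/\Lambda$. By Property 2.1(b), $\Phi_b(\Theta')\le\sum_i\Phi_b(\Theta_{a_i}/Q)$. So (7) holds for every choice of the $a_i$.

*Proof of (8).* Add the noise in three steps, passing through
$$\Sigma^1=\Sigma_a+\omega\Lambda M_a,\qquad\Sigma^2=\Sigma^1+\omega\Lambda M_a^\circ.$$

In the first step, apply (6) with no side information, with $X_b=S_{ab}$, and with $\mathcal G$ the set of all distant cells. The other interferers and the excess noise, of covariance $\Sigma_a-\omega\Theta$, are placed in $W_0$. By Property 2.1(e), the entropy increases by at most $3Ad\Lambda r^{-\kappa}$.

For the second step, let $D_0,D_1,D_2$ be the log-determinants of $\Sigma_a,\Sigma^1,\Sigma^2$. The monotonicity in Property 2.1(d) and the circularity of $\Sigma_a$ give
$$D_2-D_1\le\log\det(\Sigma_a+\omega\Lambda M_a^\circ)-D_0=D_1-D_0.$$
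The entropy therefore increases by at most
$$\tfrac12(D_2-D_1)\le\tfrac14(D_2-D_0)\le\tfrac14(\log\det\Sigma_a'-\log\det\Sigma_a).$$
This increase is cancelled by the second term of $\Psi_a$.

In the third step, $\Sigma^2\succeq\omega\Theta_a$. By Property 2.1(d), the entropy increases by at most
$$\tfrac12\log\det(I+\Theta_a^{-1}B)=\tfrac12\big[\log\det(B^{-1}+\Theta_a^{-1})-\log\det B^{-1}\big].\tag{10}$$

Now draw $a,a_1,a_2,\dots$ independently and uniformly from $\mathcal B$, and put $f(m)=\mathbb E\log\det\sum_{i\le m}\Theta_{a_i}^{-1}$. The expectation of (10) is $\frac12(f(k+1)-f(k))$. The increments of $f$ are non-increasing, again by Property 2.1(d). Hence
$$k\big(f(k+1)-f(k)\big)\le f(k+1)-f(1)\le d\log\big((k+1)(1+2\Lambda)\big)\le d\log(6k\Lambda).$$
For some choice of $a_1,\dots,a_k$, the average of (10) over $a$ is thus at most $d\log(6k\Lambda)/(2k)$. This proves (8). ∎

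**Theorem 3.2 (Converse: one real dimension is always lost).** Let $L\ge(1+\gamma)^2$. For every $K$, all positions and all phases, the uplink satisfies
$$\mathcal C_\Sigma^{(K)}\le\Big(N-\frac12\Big)\log(1+\gamma)+CN.$$
If $N=1$ and all phases are zero, then $\mathcal C_\Sigma^{(K)}\le C$.

*Proof.* Let $U_a$ denote the messages of cell $a$. Since $\alpha>2$, we have $\sum_b\ell_{ab}\le C$. The chain rule and the maximum entropy bound give
$$I(U_a;Y_a)\le I_a+\sum_{i=2}^N\big[\mathsf H(Y_{a,i})-\mathsf H(Z_{a,i})\big]\le I_a+(N-1)\,n\log(1+C\gamma),$$
where $I_a=I(S_{aa};S_{aa}+W_a+G_{\sigma^2I})$. By Fano's inequality and Note 4, it suffices to prove
$$\operatorname{avg}_aI_a\le\frac n2\log(1+\gamma)+Cn.\tag{11}$$
From here on, averages are over all cells that lie in a block.

We construct, from level $j^*$ down to level $0$, a circular matrix $\Theta$ for each block and a circular matrix $\Sigma_a$ for each cell. At level $j$, they satisfy
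$$\Sigma_a\succeq\omega_j\Theta,\qquad\operatorname{avg}_a\Phi_a(\Theta)\le d\,r_j^{-\eta},\tag{12}$$
where $\Theta$ is the matrix of the block containing $a$.

At level $j^*$, take $\Sigma_a=\sigma^2I$ and $\Theta=\sigma^2I/\omega_{j^*}\succeq r_{j^*}^\eta I$. Property 2.1(a) gives (12).

To pass from level $j+1$ to level $j$, apply Lemma 3.3 in each block, with
$$Q=Q_j,\qquad\Lambda=\Lambda_j=Q_jr_{j+1}^\eta\le r_{j+1}^{2\eta},\qquad k=k_j=\lceil r_j^{\eta\vartheta/2}\rceil.$$
Give the resulting $\Theta'$ to all sub-blocks. Inequality (7) is affine, so it can be averaged over the blocks. The new average of $\Phi$ is at most
$$66A^2k_j\lceil\log_2Q_j\rceil\,r_j^{-\eta\vartheta}\cdot d\,r_j^{-\eta}\le d\,r_j^{-\eta},$$
because $r_0$ is large. Thus (12) is preserved.

The four series with terms $\Lambda_jr_{j+1}^{-\kappa}$, $\log(6k_j\Lambda_j)/k_j$, $1/k_j$ and $\omega_{j+1}\Lambda_j$ converge by Note 3. By (8) and (9), the matrices $\Sigma_a\succeq\sigma^2I$ of level $0$ satisfy
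$$\operatorname{avg}_a\big[\Psi_a(\Sigma_a)-\Psi_a(\sigma^2I)\big]\le Cd,\qquad\mathrm{tr}\,\Sigma_a\le Cd(1+\sigma^2).\tag{13}$$

Adding noise does not decrease the output entropy. Hence
$$I_a\le\mathsf H(S_{aa}+W_a+G_{\Sigma_a})-\mathsf H(W_a+G_{\sigma^2I}),$$
and therefore
$$I_a\le\mathcal I(S_{aa},\Sigma_a)+\big[\Psi_a(\Sigma_a)-\Psi_a(\sigma^2I)\big]+\tfrac14\log\det(\Sigma_a/\sigma^2).$$
By Property 2.1(c), the first term is at most $\Phi_a(\Theta)+d/(2\omega_0)$. So the first two terms average to at most $Cd$, by (12) and (13). The last term is at most
$$\frac d4\log\frac{\mathrm{tr}\,\Sigma_a}{d\sigma^2}\le\frac n2\log(1+\gamma)+Cn.$$
This proves (11).

If all phases are zero, define $\Phi_b$ with real coefficients only. The proof of Lemma 3.2 then uses only $\iota=\pm1$, and circularity is not needed. Delete $M_a^\circ$ from Lemma 3.3. Its second step disappears, so (8) holds with $\Psi_a(\Sigma)=\mathsf H(W_a+G_\Sigma)$. The argument above then gives $\operatorname{avg}_aI_a\le Cn$. ∎

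### 3.4 Uniform capacity

**Theorem 3.3 (Uniform capacity of the multi-cell SCMAC).** In the random-phase continuum with $L\ge(1+\gamma)^2$, the uplink satisfies almost surely
$$\Big|\,\mathcal C_0-\Big(N-\frac12\Big)\log(1+\gamma)\Big|\le CN.$$
The same bound holds for $\limsup_K\mathcal C_\Sigma^{(K)}$.

*Proof.* Combine Theorems 3.1 and 3.2, using $\log(1+\gamma/A^2)\ge\log(1+\gamma)-2\log A$. ∎

- Note 5: Serving all users equally thus costs only a constant in sum-rate.
- Note 6: Theorem 3.2 needs a lower bound on $L$ that grows with $\gamma$. For fixed $L$, one antenna and almost all real gains, each cell achieves a fraction $K/(K+1)$ of the interference-free pre-log [6].

## 4 Multi-cell SCBC: definition and properties

**Definition 4.1 (Multi-cell SCBC).** BS $b$ encodes the messages of its users into $X_b\in\mathbb C^{N\times n}$, with $\mathbb E|X_b|^2\le n$. User $u$ decodes its own message from
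$$Y_u=\sum_bh_b(u)^{\mathsf T}X_b+Z_u.$$

### 4.1 Transmission technique

**Theorem 4.1 (Downlink achievability).** In the random-phase continuum, the bounds (2) also hold almost surely for the downlink.

*Proof.* Use the schedule of Theorem 3.1. During pattern $\phi$, BS $b$ sends a real signal of power $1/(2N-1)$ along each vector $\overline{\phi_b\odot w_s}/\sqrt N$, for $1\le s\le2N-1$. Each user keeps the real part of its output. The coefficient from stream $(b,s)$ to user $u$ is again given by (3). As $D\to\infty$, each stream tends to an isolated real broadcast channel whose gains are at least those of Definition 2.3, with the same $\gamma'$ as before. Gaussian superposition coding achieves the rates $\pi_a(E_m)R$ for large $D$. The counting of users is unchanged. ∎

### 4.2 Converse without phases

The uplink argument loses a small multiple of $n$ at each receiver. These losses cannot be summed over an unbounded number of users. We therefore construct a single observation per cell, from which the output of every user can be simulated. This uses the smoothness of the *pure path loss* model
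$$g_b(x)=\big(4+4|x-b|^2\big)^{-\alpha/4},\tag{14}$$
which satisfies (1) with $A=12^{\alpha/4}$.

**Theorem 4.2 (The downlink without phases is interference-limited).** Assume (14), $N=1$, zero phases and $L\ge(1+\gamma)^2$. Then the downlink satisfies $\mathcal C_\Sigma^{(K)}\le C$ for every $K$ and all positions of the users.

*Proof.* Fix a code. In this proof, $k_j=r_j^\eta$ and $\Lambda_j=k_j^2Q_j\le r_j^{3\eta}$.

*Step 1: reference covariances.* Give each block of level $j^*$ the matrix $\Theta=\sigma^2I/(k_{j^*}\omega_{j^*})\succeq I$. For a block of level $j+1$ with matrix $\Theta$, put
$$M_b=M(X_b,\Theta/2),\qquad\bar M=\operatorname{avg}_bM_b,$$
and give its sub-blocks the matrix $(\Theta+\Lambda_j\bar M)/(k_jQ_j)$. The average of $\mathcal I(X_b,\Theta/2)$ is at most $d$ at the top level. By Property 2.1(c), it increases by at most $d/k_j$ at this step.

For a cell $a$, let $\Gamma_j$ be $\omega_j$ times the matrix of its block of level $j$. Then
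$$\Gamma_j=\frac{\Gamma_{j+1}+\Lambda_j\omega_{j+1}\bar M}{k_j}\preceq\Lambda_j^2\,\Gamma_{j+1},\qquad\Gamma_{j^*}=\frac{\sigma^2I}{k_{j^*}}.\tag{15}$$
One more use of Property 2.1(c) gives $\operatorname{avg}_a\mathcal I(X_a,\Gamma_0)\le Cd$.

Fix $a$. We construct a noisy observation $V$ of $X_a$ such that
$$I(X_a;V)\le\mathcal I(X_a,\Gamma_0)+2d.\tag{16}$$
For each $x\in\Omega_a$, a randomized function of $V$ will have the same joint law with the messages of the cell as the channel output at $x$. Every message is then decodable from $V$. The theorem follows from (16), Fano's inequality and Note 4.

*Step 2: the representation.* At stage $j$, we have an observation $V_j$ and a set of cells, other than $a$, that have been used. We also have a countable list of centred Gaussian vectors $\xi_i$, with *sizes* $t_i\in(0,1]$ such that $\mathrm{Cov}\,\xi_i\preceq t_i^2\Gamma_j$. For every $x\in\Omega_a$,
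$$g_a(x)X_a+\sum_{b\text{ used}}g_b(x)X_b^x=f_x(V_j)+\sum_ic_i(x)\xi_i,\qquad c_i(x)\in[-1,1].\tag{17}$$
Here the $X_b^x$ are copies of the $X_b$. For fixed $x$, they are independent of each other and of the messages of cell $a$.

At stage $0$, no cell is used. Take $V_0=X_a+\xi_1$, with $\xi_1=G_{\Gamma_0}$ and $t_1=1$.

To pass from stage $j$ to stage $j+1$, write $r=r_{j+1}$, $\omega=\omega_{j+1}$, $\Lambda=\Lambda_j$, $k=k_j$ and $l=\lceil\log_2\Lambda\rceil$. Let $\mathcal B$ be the block of level $j+1$ containing $a$, and let $\Theta$ be its matrix.

If $t_i\le1/\Lambda$, keep $\xi_i$ and give it the size $\Lambda t_i$, as (15) allows. Otherwise, expand its coefficient in binary:
$$c_i(x)=\sum_{\lambda\in\{\pm2^{-1},\dots,\pm2^{-l}\}}\chi_{i,\lambda}(x)\,\lambda+2^{-l}c_i'(x),\qquad\chi_{i,\lambda}(x)\in\{0,1\},\quad|c_i'(x)|\le1.$$
Replace $\xi_i$ in the list by $2^{-l}\xi_i$, with size $1$. Call each of the $2l$ pairs $(i,\lambda)$ a *task*.

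Each task receives its own group $\mathcal G\subset\mathcal B$ of unused cells distant from $a$. The groups are chosen in Step 4. For each $b\in\mathcal G$, draw two fresh copies $\tilde X_b,\hat X_b$ of $X_b$, and a fresh Gaussian vector $F_b$ of covariance $\Theta$. Draw also a fresh Gaussian vector $Z$ of covariance $\Gamma_{j+1}=\omega\Theta$. Append to the observation
$$O=\lambda\xi_i+\sum_{b\in\mathcal G}g_b(a)\tilde X_b+Z,\qquad T_b=\tilde X_b+F_b,\qquad\hat X_b\qquad(b\in\mathcal G).$$

If $\chi_{i,\lambda}(x)=0$, take $X_b^x=\hat X_b$, which is observed. If $\chi_{i,\lambda}(x)=1$, take $X_b^x=\tilde X_b$ and use the identity
$$\lambda\xi_i+\sum_{b\in\mathcal G}g_b(x)\tilde X_b=O+\sum_{b\in\mathcal G}\big(g_b(x)-g_b(a)\big)T_b-Z-\sum_{|\nu|\ge1}(x-a)^\nu\sum_{b\in\mathcal G}\beta_{b,\nu}F_b.$$
Here $\beta_{b,\nu}$, $\nu\in\mathbb N^2$, are the Taylor coefficients of $g_b$ at $a$. Add $Z$ to the list with size $1$, and add each vector $\sum_b\beta_{b,\nu}F_b$ with size $2^{-|\nu|}$. This restores (17).

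To justify these sizes, write $g_b(a+y)=g_b(a)(1+\zeta(y))^{-\alpha/4}$, where
$$\zeta(y)=\frac{2y\cdot(a-b)+y_1^2+y_2^2}{1+|a-b|^2}.$$
For complex $y$ with $|y_1|,|y_2|\le|a-b|/8$, we have $|\zeta|<1/2$. A distant cell has $|a-b|\ge r^{1-\kappa}/2$. The Taylor series therefore converges on $\Omega_a$, and Cauchy's estimates give $|\beta_{b,\nu}|\le C\sqrt{\ell_{ab}}\,(16r^{\kappa-1})^{|\nu|}$. By (5),
$$\frac1\omega\sum_{b\in\mathcal G}\beta_{b,\nu}^2\le Cr^{3/2}(16r^{\kappa-1})^{2|\nu|}\le4^{-|\nu|}\qquad(|\nu|\ge1),$$
because $\kappa<1/4$ and $r_0$ is large.

*Step 3: the number of tasks.* Let $p=\vartheta/24$, and let $\mu_j=\sum_it_i^p$ at stage $j$, so that $\mu_0=1$. The contribution of a kept vector is multiplied by $\Lambda^p$. A replaced vector contributed more than $\Lambda^{-p}$, and its successors contribute
$$1+2l(1-2^{-p})^{-2}\le\Lambda^p,$$
again because $r_0$ is large. Hence $\mu_{j+1}\le\Lambda_j^{2p}\mu_j$. Since $\prod_{i\le j}r_i\le r_j^{2/\vartheta}$, we obtain
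$$\mu_{j+1}\le r_j^{12\eta p/\vartheta}=\sqrt{k_j}.\tag{18}$$
In particular $\sum_it_i<\infty$, so the series in (17) converges. Each task creates a vector of size $1$, so stage $j$ has at most $\sqrt{k_j}$ tasks. The sizes and the list of tasks do not depend on the choice of groups.

*Step 4: the information revealed.* The data appended for a task depend on all earlier variables only through $\xi_i$. Put $Y=\sum_{b\in\mathcal G}g_b(a)\tilde X_b+Z$ and $\mathbf J=\mathbf J(Y|T)$. By Property 2.1(e) and (15), the task increases the information about $X_a$ by at most
$$\mathsf H(Y+\lambda\xi_i|T)-\mathsf H(Y|T)\le\tfrac12\mathrm{tr}(\mathbf J\Gamma_j)\le\frac{d+\Lambda\omega\,\mathrm{tr}(\mathbf J\bar M)}{2k}.\tag{19}$$

Let each cell independently pick at most one task, choosing each task of stage $j$ with probability $1/k_j$. This is possible because $\sum_jk_j^{-1/2}\le1$. The group of a task consists of the cells of $\mathcal B$ that picked it and are distant from $a$.

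Let $\epsilon_b$ indicate that $b$ picked the given task. Then
$$\bar M=\frac k{r^2}\sum_{b\in\mathcal B}\epsilon_bM_b+E,\qquad E=\frac1{r^2}\sum_{b\in\mathcal B}(1-k\epsilon_b)M_b.$$
Two observations with independent noises of covariance $\Theta$ are equivalent to one with covariance $\Theta/2$. So the matrices $M_b$ are those of Lemma 3.1. By (6), the first term contributes at most $6Akd\,r^{-\kappa}$ to $\omega\,\mathrm{tr}(\mathbf J\bar M)$.

For the second term, independence of the $\epsilon_b$ and the bound $\mathbf J\preceq(\omega\Theta)^{-1}$ give, in Frobenius norm,
$$\mathbb E\,\|\Theta^{-1/2}E\,\Theta^{-1/2}\|^2\le kd/r^2,\qquad\|\omega\,\Theta^{1/2}\mathbf J\,\Theta^{1/2}\|^2\le d.$$
Its expected contribution is therefore at most $d\sqrt k/r$.

Since $\Lambda k\le r^{\kappa/2}$ and $r_0$ is large, the expectation of (19) is at most $d/k$. The expected total over all tasks is at most $d\sum_jk_j^{-1/2}\le d$. Fix a choice of groups for which the total is at most $d$.

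*Step 5: thermal noise.* At stage $j^*$, let $s=\sum_it_i$. By (18), $s\le\sqrt{k_{j^*}}$. Append all the vectors $\xi_i+Z_i$, where the $Z_i$ are fresh independent Gaussian vectors of covariance $(t_i/s)\sigma^2I$. This completes $V$. By (15) and Property 2.1(a), the added information is at most
$$\sum_i\frac{d\,t_is}{2k_{j^*}}\le\frac d2,$$
so (16) holds.

Given $V$ and $x$, form $f_x(V_{j^*})+\sum_ic_i(x)(\xi_i+Z_i)$. This is the left side of (17), plus independent white Gaussian noise of variance at most $\sigma^2$. Add noise to bring the variance up to $\sigma^2$, and add independent copies of the signals of the unused cells, with their gains. The result has the required joint law with the messages. ∎

## 5 Application example

Take $N=1$, the path loss (14), users uniformly distributed in each cell, and $L\ge(1+\gamma)^2$. Let $f$ and $\bar F$ be the density and the complementary distribution function of the equivalent noise $1/(2\gamma g_a(x)^2)$. By Theorem 3.3 of [1], the capacity $R(\gamma)=\mathcal C_a^{\rm iso}(2\gamma)$ of an isolated real cell is the solution of
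$$2R\int v\,f(v)\,e^{2R\bar F(v)}\,dv=1.$$
It grows as $\frac12\log\gamma+O(1)$.

### 5.1 Uplink mode

In the random-phase continuum, Theorems 3.1 and 3.2 give
$$R(\gamma)\le\mathcal C_0\le R(\gamma)+C.$$
A formula derived for one real cell with no neighbours thus gives, within a constant, the capacity per cell of the whole complex network. With zero phases, the capacity is at most $C$, and the same formula overestimates it by an unbounded amount.

### 5.2 Downlink mode

In the random-phase continuum, Theorem 4.1 gives $\mathcal C_0\ge R(\gamma)$. With zero phases, Theorem 4.2 gives $\mathcal C_\Sigma^{(K)}\le C$ for every $K$. The two networks have the same power gain on every link. Hence no description based only on power gains, such as a distribution of signal-to-interference ratios, determines the capacity of a dense network to within a constant.

## 6 Conclusion

For large square networks with static power-law gains and independent uniform phases, the uniform capacity of the multi-cell SCMAC has been determined to within a constant. A continuum of users allows all the interference to be scheduled onto one real dimension, and no code recovers that dimension. With one antenna and zero phases, the capacity per cell stays bounded for any number of users, in the uplink and in the pure path loss downlink.

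Three limitations remain. No converse matching Theorem 4.1 is proved for the downlink with random phases. The constants in the converses are large and have not been optimized. Finally, the schedule uses exponentially many patterns, so it establishes a limit of the continuum model and is not a practical method. The speed at which finite populations approach this limit is open.
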